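# The Price of Sensitivity in Cost-Sensitive Online Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost-sensitive online classifiers accept extra false alarms in order to miss fewer positive samples. We determine the rate of this exchange for linear classification. On streams in $\mathbb R^d$ that are separable with margin $\gamma$, a learner allowed to miss $k$ positives needs
$$\Theta\big(\gamma^{-\min\{d/(k+2),\ (d-1)/(k+1)\}}\big)$$
false alarms, for all fixed $d\ge2$ and $k\ge0$. The known counting bound, with exponent $(d-1)/(k+1)$, is therefore polynomially loose for $k<d-2$ and tight for $k\ge d-2$. Our upper bound rests on the reverse Santaló inequality, and our lower bound also holds for randomized learners. We derive the limiting minimax misclassification cost, and prove that for $d\ge3$ no deterministic learner with linear or second-order prediction rules attains it. Finally, we treat the high-dimensional regime and obtain the same exponent for learning with abstention.

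## 1 Introduction

In anomaly detection, a missed positive can be far more expensive than a false alarm. Cost-sensitive online classification [2] models this by charging $\rho$ times more for a miss. Zhao et al. [1] added second-order information to this framework. They analyzed the resulting algorithm, ACOG, and also gave diagonal and sketched versions.

However, these guarantees control only a weighted total of the two kinds of mistakes. They do not say how far a large $\rho$ can actually lower the number of misses. This suggests a basic question: *if a linear classification task permits only $k$ misses, how many false alarms must be paid?*

For abstract hypothesis classes, such trade-offs are characterized by games on mistake trees [3], [5], [6]. For halfspaces with margin $\gamma$, the best explicit bound we know comes from counting. A class of $N$ hypotheses needs at most $(k+1)N^{1/(k+1)}$ false alarms [4], and a net of the sphere has $N=O(\gamma^{-(d-1)})$.

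In this paper, we find the exact exponent for every $d$ and $k$. It has a phase transition at $k=d-2$, below which convexity beats counting. Each false alarm removes volume from the set of plausible weight vectors, and also uses up volume in the dual space of samples. These two volumes cannot both be small. We further show that attaining the optimal trade-off requires prediction rules of growing complexity, which excludes ACOG and its variants.

Section 2 gives the setting, the algorithm and the main theorems. Section 3 considers compact prediction rules and high dimensions, Section 4 gives an application to abstention, and Section 5 concludes. Proofs and related work are in the appendices.

## 2 Setup and Algorithm

### 2.1 Problem Setting

At round $t$, the learner receives $x_t\in\mathbb R^d$, predicts a label, and then observes $y_t\in\{-1,+1\}$. We assume $d\ge 2$ and $\|x_t\|=1$, the normalization used in the experiments of [1]. A stream is *$\gamma$-separable* if some unit vector $u$ satisfies $y_t\,u\cdot x_t\ge\gamma$ for all $t$. The margin $\gamma\in(0,1)$ is known, and the stream may have any finite length.

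Following [1], $T_p$ and $T_n$ count the positive and negative samples. We write $M_p$ for the number of mistakes on positives (*misses*) and $M_n$ for the number on negatives (*false alarms*). The metrics are
$$\text{sensitivity}=1-\frac{M_p}{T_p},\qquad \text{specificity}=1-\frac{M_n}{T_n},\qquad cost=c_pM_p+c_nM_n,$$
and $\rho=c_p/c_n$.

Let $F(d,k,\gamma)$ be the least $F$ such that some deterministic learner has $M_p\le k$ and $M_n\le F$ on every $\gamma$-separable stream. Define
$$\theta(d,k)=\min\Big\{\frac d{k+2},\frac{d-1}{k+1}\Big\}.$$
The first term attains the minimum exactly when $k\le d-2$.

We write $\mathbb B$ for the unit ball and $\omega_d$ for its volume. The *solid angle* of a cone $K$ is $\sigma(K)=\mathrm{vol}(K\cap\mathbb B)/\omega_d$.

### 2.2 Algorithm

The learner stores the samples on which it erred. They define
$$K=\{w: y_i\,w\cdot x_i\ge0\ \text{for all stored } i\},\qquad W=\{w\in\mathbb B: y_i\,w\cdot x_i\ge\gamma\ \text{for all stored } i\}.$$
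As in the lopsided voting of [3], [4], it risks a miss only when a miss would shrink $K$ drastically. Once the budget is spent, it takes no further risk.

**Algorithm 1** (margin $\gamma$, budget $k$, parameter $m>1$). Let $j$ be the number of misses so far. On receiving $x$:

1. If no $w\in W$ has $w\cdot x\ge\gamma$, predict $-1$.
2. Otherwise, if $j<k$ and $\sigma(K\cap\{w:w\cdot x\ge0\})\le m^{-(j+1)}$, predict $-1$.
3. Otherwise, predict $+1$.
4. If the prediction was wrong, store the sample.

**Remark.** Step 1 is a convex program. Step 2 needs the solid angle only up to a constant factor, at the price of a constant factor in $M_n$. With randomized volume estimation [9], a round takes time polynomial in $d$, $\log(1/\gamma)$ and the size of the stored set.

### 2.3 Theoretical Analysis

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d,k,\gamma$, Algorithm 1 with $m=(C/\gamma)^{\theta(d,k)}$ satisfies*
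$$M_p\le k,\qquad M_n\le(k+1)\,(C/\gamma)^{\theta(d,k)}$$
*on every $\gamma$-separable stream.*

**Theorem 2.** *For all $d,k$ there are $c,\gamma_0>0$ with the following property. For every $\gamma\le\gamma_0$ there is a random $\gamma$-separable stream, with exactly $k+1$ positives and at most $(k+1)\gamma^{-\theta(d,k)}$ negatives, on which every randomized learner satisfies*
$$\mathbb E M_n\ \ge\ c\,(k+1-\mathbb E M_p)^2\,\gamma^{-\theta(d,k)}-\frac{k+1}2 .$$

**Remark.** Together, these give $F(d,k,\gamma)=\Theta(\gamma^{-\theta(d,k)})$ for fixed $d$ and $k$. The hard stream does not depend on the learner. Allowing $k+0.99$ misses in expectation gives no better exponent than allowing $k$. For $d=10$, the exponents compare as follows.

| Misses $k$ | 0 | 1 | 2 | 3 | 8 | 17 |
|---|---|---|---|---|---|---|
| Counting bound | 9 | 9/2 | 3 | 9/4 | 1 | 1/2 |
| True exponent | 5 | 10/3 | 5/2 | 2 | 1 | 1/2 |

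We next translate these bounds into the metrics of [1].

**Theorem 3.** *Fix $d$ and a number $s>0$ that is not among the values $\theta(d,k)$. Put*
$$k(s)=\max\Big\{0,\ \min\big\{\lfloor d/s\rfloor-1,\ \lfloor (d-1)/s\rfloor\big\}\Big\}.$$
*The following hold on $\gamma$-separable streams as $\gamma\to0$.*

*(i) If $\rho=\gamma^{-s}$, the minimax expected cost is $(k(s)+o(1))\,c_p$.*

*(ii) Let $T_n=\lceil\gamma^{-s}\rceil$ and fix $T_p\ge\max\{1,k(s)\}$. Among learners whose worst-case expected specificity tends to 1, the best worst-case expected sensitivity tends to $1-k(s)/T_p$.*

*Algorithm 1 attains both limits.*

**Remark.** A polynomial class imbalance therefore forces the sacrifice of a constant number of rare samples, and $k(s)$ is that number.

## 3 Compact Rules and High Dimensions

### 3.1 Compact Prediction Rules

ACOG summarizes the past by a mean $\mu$ and a covariance $\Sigma$, whereas the decision boundary of Algorithm 1 grows more complicated over time. Such growth is necessary.

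**Theorem 4.** *Let $d\ge3$. Suppose a deterministic learner chooses its prediction rule, before each round, from a fixed class of VC dimension at most $D$, where $D\ge1$. Suppose that $M_p\le k$ and that $M_n$ is bounded over all $\gamma$-separable streams. Then, for a constant $C_d>0$ depending only on $d$,*
$$k+1\ \ge\ \frac{\ln\big(1/(4d\gamma)\big)}{C_d+\frac2{d-2}\ln(D+1)} .$$

**Remark.** For fixed $d$ and $k$, this forces $D=\Omega(\gamma^{-(d-2)/(2k+2)})$. Every version of ACOG predicts $\mathrm{sign}(\mu\cdot x)$, so $D=d$. Even the confidence rules $\mathrm{sign}(\mu\cdot x+\sqrt{x^\top\Sigma x}+\beta)$ have only $D=O(d^2)$. However such learners are updated, their worst-case cost is $\Omega_d(c_p\log(1/\gamma))$ for every $\rho$. Theorem 3 gives $O(c_p)$ when $\rho=\gamma^{-s}$.

### 3.2 High-Dimensional Streams

Theorem 2 fixes the dimension and lets the margin shrink. The next result covers large dimensions and moderate margins, up to a constant factor in $\ln F$.

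**Theorem 5.** *Let $r=k+1$ and $\Lambda=\ln\frac1{\gamma^2r}$. If $\Lambda\ge9$ and $d\ge r\max\{8,\ln 4r\}$, then*
$$\frac{d\Lambda}{16\,r}\ \le\ \ln F(d,k,\gamma)\ \le\ \frac{3\,d\Lambda}{r}.$$

**Remark.** For $k\ge\gamma^{-2}$, the Perceptron gives $F\le\gamma^{-2}$ in every dimension [10]. At a fixed small margin, cutting this budget of misses by a large enough constant factor makes the number of false alarms exponential in $d$.

## 4 Application to Online Learning with Abstention

In the model of Sayedi et al. [4], the learner may abstain, for example by passing a sample to an analyst, and it always sees the label afterwards. It must make at most $k$ mistakes of either kind.

**Theorem 6.** *For fixed $d$ and $k$, the optimal worst-case number of abstentions on $\gamma$-separable streams is $\Theta(\gamma^{-\theta(d,k)})$.*

## 5 Conclusion

We determined the exponent at which misses are exchanged for false alarms in large-margin online classification, for every dimension and budget. For $d\ge3$, deterministic learners with rules of bounded complexity cannot attain this exchange. The results are theoretical and concern separable streams. Open directions include (i) noisy streams, and (ii) a bound that is sharp across the regimes of both Theorem 2 and Theorem 5.

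## Appendix A. Proofs of Theorems

### A.1 Proof of Theorem 1

The polar of a convex body $A$ is $A^\circ=\{z:z\cdot v\le1\text{ for all }v\in A\}$. We use the reverse Santaló inequality of Bourgain and Milman [7]. It provides an absolute $c_0\in(0,1]$ such that every convex body $A\subset\mathbb R^d$ with the origin in its interior satisfies
$$\mathrm{vol}(A)\,\mathrm{vol}(A^\circ)\ge c_0^d\,\omega_d^2. \tag{1}$$
Set $C=4/c_0$.

**Lemma 1.** *Let $K$ be a closed convex cone. Let $x_1,\dots,x_n$ and $w_1,\dots,w_n$ be unit vectors with*
$$w_t+\gamma\mathbb B\subset K,\qquad w_t\cdot x_t\ge\gamma,\qquad w_t\cdot x_i\le-\gamma\quad(i<t).$$
*Then $n\le(C/\gamma)^{d-1}\sigma(K)$ and $n\le(C/\gamma)^{d/2}\sqrt{\sigma(K)}$.*

**Proof.** The cones
$$R_t=\{w\in K:\ w\cdot x_t\ge0,\ \ w\cdot x_i\le0\text{ for all }i<t\}$$
have disjoint interiors, and $R_t\supset w_t+\gamma\mathbb B$.

*First bound.* The cone $R_t$ contains a spherical cap whose base has radius $\gamma$, so the cap has area at least $\omega_{d-1}\gamma^{d-1}$. The sphere has area $d\omega_d\le2d\omega_{d-1}$. Hence $\sigma(R_t)\ge\gamma^{d-1}/(2d)\ge(\gamma/4)^{d-1}$. Summing over $t$ gives the first bound.

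*Second bound.* Define
$$A_t=(R_t-w_t)\cap\mathbb B,\qquad E_t=x_t+\gamma A_t^\circ .$$
Since $w_t+A_t\subset R_t\cap2\mathbb B$, we have
$$\sum_t\mathrm{vol}(A_t)\le2^d\omega_d\,\sigma(K). \tag{2}$$

We claim that the hyperplane $w_t^\perp$ separates $E_t$ from every $E_i$ with $i<t$.

First let $z\in A_t^\circ$. Since $0\in R_t$, we have $-w_t\in A_t$, so $z\cdot w_t\ge-1$. Therefore $w_t\cdot(x_t+\gamma z)\ge0$.

Next let $z\in A_i^\circ$ with $i<t$, and put $\lambda=\gamma/|w_t\cdot x_i|\in(0,1]$. The point $w_i+\lambda w_t$ lies in $K$ and has nonpositive inner products with $x_1,\dots,x_{i-1}$. Its inner product with $x_i$ is at least $\gamma-\gamma=0$. So it lies in $R_i$, which means $\lambda w_t\in A_i$. Thus $z\cdot w_t\le1/\lambda$, and
$$w_t\cdot(x_i+\gamma z)\le w_t\cdot x_i+|w_t\cdot x_i|=0.$$
This proves the claim.

The sets $E_t$ therefore have disjoint interiors. Since $A_t\supset\gamma\mathbb B$, we have $\gamma A_t^\circ\subset\mathbb B$ and $E_t\subset2\mathbb B$. Consequently,
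$$\sum_t\mathrm{vol}(A_t^\circ)\le2^d\omega_d\,\gamma^{-d}. \tag{3}$$
By (1), the Cauchy–Schwarz inequality, (2) and (3),
$$n\,c_0^{d/2}\omega_d\le\sum_t\sqrt{\mathrm{vol}(A_t)\,\mathrm{vol}(A_t^\circ)}\le2^d\omega_d\,\gamma^{-d/2}\sqrt{\sigma(K)}. \qquad\square$$

We now prove the theorem. The true separator always lies in $W$, so Step 1 never errs. Misses occur only in Step 2. Hence $M_p\le k$, and $\sigma(K)\le m^{-j}$ after $j$ misses.

While $j<k$, each false alarm removes more than $m^{-(j+1)}$ from $\sigma(K)$. So there are fewer than $m$ false alarms for each such $j$.

Let $K_*$ be the cone when $j$ first equals $k$. Every later false alarm $x_t$ passed Step 1, so some $w_t$ in the current $W$ has $w_t\cdot x_t\ge\gamma$. Rescaling $w_t$ to unit length preserves all its margin inequalities. These pairs satisfy Lemma 1 for $K_*$, so their number is at most
$$\min\big\{(C/\gamma)^{d-1}m^{-k},\ (C/\gamma)^{d/2}m^{-k/2}\big\}.$$
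The first term equals $m$ if $\theta=(d-1)/(k+1)$, and the second equals $m$ if $\theta=d/(k+2)$. Thus $M_n\le(k+1)m$. $\square$

### A.2 Proof of Theorem 2

Put $q=d-1$ and $r=k+1$. We use the separators $u(v)=(1,v)/\|(1,v)\|$ with $v\in[0,1]^q$. An affine function $\tau$ on $\mathbb R^q$ has *slope* $|\tau|=\|\nabla\tau\|$. Let $x(\tau)$ be the unit vector in the direction $(\tau(0),\nabla\tau)$.

Suppose $|\tau|\le Z$ with $Z\ge1$, and $\tau$ takes a value in $[1,2]$ somewhere on the cube. Then $\|(\tau(0),\nabla\tau)\|\le2+\sqrt dZ+Z\le4\sqrt dZ$. Since $\|(1,v)\|\le\sqrt d$, for $y=\pm1$ we obtain
$$y\,\tau(v)\ge1\quad\Longrightarrow\quad y\,u(v)\cdot x(\tau)\ge\frac1{4dZ}. \tag{4}$$

A *frame* is an affine bijection $\Psi=(\psi_1,\dots,\psi_q)$ of $\mathbb R^q$. Its *cell* is the nonempty set $P(\Psi)=\Psi^{-1}([0,1]^q)$. The next lemma places many subcells along a stack of paraboloids.

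**Lemma 2.** *There is $\kappa=\kappa(d)\ge1$ with the following property. Take a frame $\Psi$, a pivot index $i$, an index set $J\not\ni i$, and positive integers $a,b$ with $a\ge b^2$. Put $L=ab^{|J|}$. Then there are frames $\Psi^1,\dots,\Psi^L$ with cells inside $P(\Psi)$, and affine tests $\tau_1,\dots,\tau_L$, such that:*

*(a) $\tau_t\in[1,2]$ on $P(\Psi^t)$, and $\tau_t\le-1$ on $P(\Psi^{t'})$ for all $t'>t$. If $t\le b^{|J|}$, the latter holds for all $t'\ne t$.*

*(b) Coordinates outside $J\cup\{i\}$ are unchanged, $|\psi_j^t|\le\kappa b|\psi_j|$ for $j\in J$, and*
$$|\tau_t|=|\psi_i^t|\le\kappa\max\Big\{a|\psi_i|,\ b^2\max_{j\in J}|\psi_j|\Big\}.$$

**Proof.** Let $G=4d$, $H=dG^2+G$ and $\kappa=3H$. Write $\xi=(Gb\,\psi_j)_{j\in J}$. Index the new frames by pairs $(\ell,\nu)$, where $\ell\in\{0,\dots,a-1\}$ and $\nu\in\{0,G,\dots,(b-1)G\}^J$. List the pairs in order of decreasing $\ell$. Define
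$$\psi_j^{\ell,\nu}=\xi_j-\nu_j\quad(j\in J),$$
$$\psi_i^{\ell,\nu}=Ha\,\psi_i+\big(\|\xi\|^2-\|\xi-\nu\|^2\big)-dG^2a-G\ell,\qquad \tau_{\ell,\nu}=\psi_i^{\ell,\nu}+1 .$$
The bracket equals $2\nu\cdot\xi-\|\nu\|^2$, so these functions are affine. The change of coordinates is triangular with nonzero diagonal, so it yields a frame. Part (b) follows from
$$|\psi_i^{\ell,\nu}|\le Ha|\psi_i|+2dG^2b^2\max_{j\in J}|\psi_j|.$$

On the cell $(\ell,\nu)$ we have $0\le\xi_j-\nu_j\le1$, and hence $0\le\xi_j\le Gb$. The bracket therefore lies in $[0,dG^2b^2]\subset[0,dG^2a]$. Solving for $\psi_i$ gives
$$0\le Ha\,\psi_i\le1+dG^2a+G(a-1)\le Ha.$$
So the new cell lies in $P(\Psi)$.

Each test lies in $[1,2]$ on its own cell. On the cell $(\ell',\nu')$,
$$\tau_{\ell,\nu}=\tau_{\ell',\nu'}+\|\xi-\nu'\|^2-\|\xi-\nu\|^2-G(\ell-\ell')\le2+d-\|\xi-\nu\|^2-G(\ell-\ell').$$
If $\ell>\ell'$, this is at most $2+d-G\le-1$. If $\ell=\ell'$ and $\nu\ne\nu'$, then $\|\xi-\nu\|^2\ge(G-1)^2\ge G$, which gives the same bound. The first $b^{|J|}$ pairs have the largest $\ell$, so (a) follows. $\square$

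We now chain $r$ refinements, starting from the identity frame and passing to any one child at each stage.

**Lemma 3.** *There are positive integers $h_1,h_2$ with $h_1/h_2=\theta(d,k)$ such that, for every integer $N\ge1$, some schedule of $r$ refinements has $N^{h_1}$ children at every stage and only tests of slope at most $\kappa^rN^{h_2}$.*

**Proof.** We maintain *loads* $\lambda_j$, initially zero, such that $|\psi_j|\le\kappa^tN^{\lambda_j}$ after $t$ stages. By Lemma 2, a stage with $a=N^\alpha$, $b=N^\beta$ and $\alpha\ge2\beta$ permits the simultaneous updates
$$\lambda_i\leftarrow\max\Big\{\lambda_i+\alpha,\ \max_{j\in J}\lambda_j+2\beta\Big\},\qquad\lambda_j\leftarrow\lambda_j+\beta\quad(j\in J).$$
The term involving $J$ is omitted when $J$ is empty. It suffices to keep every load at most $h_2$.

*Case $r\le q$.* Let $J=\{r+1,\dots,q\}$. Stage $i$ uses pivot $i$, with $\alpha=r+1$ and $\beta=1$. Before this stage, the pivot has load $0$ and each member of $J$ has load $i-1\le r-1$. So all loads stay at most $h_2=r+1$. Each stage has $h_1=(r+1)+(q-r)=d$, and $h_1/h_2=d/(k+2)$.

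*Case $r>q$.* Write $r=gq+f$ with $g\ge1$ and $0\le f<q$. Put $h_1=q(g+1)$ and $h_2=r(g+1)$.

First use each $i\le f$ as the pivot $g+1$ times, with $J=\{f+1,\dots,q\}$, $\alpha=r\ge 2$ and $\beta=1$. Each such stage has $N^{r+q-f}=N^{h_1}$ children. Before any of these stages, the loads in $J$ are at most $f(g+1)-1$. This is at most $r-2$, because $r-f(g+1)=g(q-f)\ge1$. So each stage raises the pivot's load by exactly $r$, and these pivots end with load $h_2$.

Then use each $j>f$ as the pivot $g$ times, with $J=\emptyset$, $\alpha=h_1$ and $\beta=0$. Its final load is $f(g+1)+gq(g+1)=h_2$.

The total number of stages is $f(g+1)+(q-f)g=r$, and $h_1/h_2=(d-1)/(k+1)$. $\square$

**The stream.** Let $\gamma_0=1/(4d\kappa^r)$, $N=\lfloor(\gamma_0/\gamma)^{1/h_2}\rfloor$ and $L=N^{h_1}$. For $\gamma\le\gamma_0$,
$$2^{-h_1}(\gamma_0/\gamma)^\theta\le L\le\gamma^{-\theta}.$$
At each stage, draw $I$ uniformly from $\{1,\dots,L\}$, independently of the past. Present $x(\tau_1),\dots,x(\tau_{I-1})$ with label $-1$, then $x(\tau_I)$ with label $+1$. Pass to the frame $\Psi^I$.

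The cells are nested. By Lemma 2(a) and (4), any $v$ in the final cell gives a separator of margin at least $\gamma$. The stream has $r$ positives and at most $rL$ negatives.

**The learner's errors.** Condition on the learner's random bits and on the history before stage $j$. Let $S$ be the set of indices $t$ at which it would predict $+1$ after seeing $t-1$ negatives in this stage. It catches the positive with probability $p_j=|S|/L$. Its expected number of false alarms in the stage is
$$\sum_{t\in S}\frac{L-t}L\ge\frac{|S|(|S|-1)}{2L}\ge\frac{Lp_j^2-1}2 .$$
Since $\sum_j\mathbb Ep_j=r-\mathbb EM_p$, Jensen's inequality gives
$$\mathbb EM_n\ge\frac L{2r}(r-\mathbb EM_p)^2-\frac r2. \qquad\square$$

### A.3 Proof of Theorem 3

The integer $k=k(s)$ is the least $k\ge0$ with $\theta(d,k)<s$. By Theorem 1, Algorithm 1 has $M_p\le k$ and $M_n=o(\gamma^{-s})$. This proves attainability in both parts. It remains to prove the converses for $k\ge1$, where $\theta'=\theta(d,k-1)>s$.

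(i) Apply Theorem 2 with budget $k-1$, and put $\Delta=k-\mathbb EM_p$. Then
$$\frac{\mathbb E\,cost}{c_p}\ge k-\Delta+c\Delta^2\gamma^{s-\theta'}-\frac k2\gamma^s\ge k-\frac{\gamma^{\theta'-s}}{4c}-\frac k2\gamma^s=k-o(1).$$

(ii) Apply Theorem 2 with budget $k-1$ and margin $\gamma'=(k/T_n)^{1/\theta'}$. As $\gamma\to0$, we have $\gamma'\to0$, and eventually $\gamma'\ge\gamma$. The stream has $k$ positives and at most $T_n$ negatives. Take one of its positives $x$, and append copies of $(x,+1)$ and $(-x,-1)$ to reach the prescribed class sizes.

Let $\Delta$ be the expected number of positives caught before the padding. Then $\mathbb EM_n\ge c\Delta^2T_n/k-k/2$. If $\mathbb EM_n=o(T_n)$, it follows that $\Delta\to0$, so $\mathbb EM_p\ge k-o(1)$. $\square$

### A.4 Proof of Theorem 4

Let $b=\lceil(D+1)^{1/(d-2)}\rceil\ge2$. Suppose that $4d(\kappa b^2)^{k+1}\le1/\gamma$. We force $k+1$ misses.

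At every stage, apply Lemma 2 with pivot $1$, $J=\{2,\dots,q\}$ and $a=b^2$. During $k+1$ stages, all slopes are at most $(\kappa b^2)^{k+1}$, so (4) gives margin $\gamma$.

Consider the first $n=b^{d-2}>D$ tests of a stage. Each is positive on its own cell and negative on every other child cell. Their samples are therefore distinct, and all of them are negative on the last cell, since $L>n$.

As $n>D$, some labeling $\varepsilon\in\{\pm1\}^n$ of these samples is realized by no rule in the class. In each round, choose an index $t$ at which the current rule disagrees with $\varepsilon$, and present $(x(\tau_t),\varepsilon_t)$.

If $\varepsilon_t=-1$, the learner raises a false alarm, and the last cell shows that the stream remains $\gamma$-separable. Since $M_n$ is bounded, eventually $\varepsilon_t=+1$, which is a miss. The negatives of this stage have indices other than $t$, so all labels are consistent with $P(\Psi^t)$. Start the next stage there.

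After $k+1$ stages we contradict $M_p\le k$. Hence $4d(\kappa b^2)^{k+1}>1/\gamma$. Since $b\le2(D+1)^{1/(d-2)}$, the theorem follows with $C_d=\ln4\kappa$. $\square$

### A.5 Proof of Theorem 5

*Lower bound.* Let $p=\lfloor(d-1)/r\rfloor$ and $\epsilon^2=8\gamma\sqrt r=8e^{-\Lambda/2}<1$. Take a maximal $\epsilon$-separated set $V$ on the unit sphere of $\mathbb R^p$. A cap of chordal radius $\epsilon$ has normalized measure at most $\epsilon^{p-1}$, so $|V|\ge\epsilon^{-(p-1)}$.

Use the separators $(1,v_1/\sqrt r,\dots,v_r/\sqrt r)/\sqrt2$ with $v_j\in V$, padded with zeros. For $v\in V$, the stage-$j$ sample has first coordinate $-(1-\epsilon^2/4)/\sqrt r$, has $v$ in block $j$, and is zero elsewhere. Its norm is at most $\sqrt2$, and its inner product with the separator is
$$\frac{v\cdot v_j-1+\epsilon^2/4}{\sqrt{2r}}.$$
It is positive exactly when $v=v_j$. After normalization, its margin is at least $\epsilon^2/(8\sqrt r)=\gamma$ in both cases.

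In each stage, list $V$ in order. Label as positive the first sample that the learner calls negative, or the last sample if there is none, and end the stage there. Some stage has no miss, so $F\ge|V|-1$.

The hypotheses give $p-1\ge d/r-2\ge3d/(4r)$ and $\ln(1/\epsilon^2)\ge\Lambda/4$. Thus $\ln|V|\ge3d\Lambda/(32r)$, and $\ln F\ge\ln|V|-\ln2\ge d\Lambda/(16r)$.

*Upper bound.* Run Algorithm 1 with budget $r$ and $m=e^{2d\Lambda/r}$. Suppose an $r$-th miss occurs. At that moment $\sigma(K)\le m^{-r}$, and $n\le2rm$ samples are stored.

Let $u$ be the true separator. Put $\zeta^2=\min\{1,\gamma^2d/(2\ln2n)\}$ and $Q=\mathcal N(\sqrt d\,u,\zeta^2I)$. A union bound gives $Q(K)\ge1-ne^{-\gamma^2d/(2\zeta^2)}\ge1/2$. The standard Gaussian measure of $K$ is $\sigma(K)$. By data processing,
$$\tfrac12\ln\frac1{\sigma(K)}-\ln2\le D_{KL}\big(Q\,\|\,\mathcal N(0,I)\big)\le\frac d2+\frac d2\ln\frac1{\zeta^2}.$$
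Also $\ln2n\le(d/r)(1+2\Lambda)$, so $\zeta^{-2}\le(2+4\Lambda)e^\Lambda$. Combining these bounds with $\ln(1/\sigma(K))\ge2d\Lambda$ yields $\Lambda\le2+\ln(2+4\Lambda)$, which is false for $\Lambda\ge9$.

Hence $M_p\le k$ and $M_n\le rm\le e^{3d\Lambda/r}$. $\square$

### A.6 Proof of Theorem 6

Replacing each abstention by $+1$ turns a learner with $k$ mistakes and $n$ abstentions into one with $M_p\le k$ and $M_n\le n+k$. Theorem 2 then gives the lower bound.

For the upper bound, symmetrize Algorithm 1 and let $j$ count all mistakes. Predict $y$ if no $w\in W$ has $-y\,w\cdot x\ge\gamma$. If neither label qualifies, predict $y$ if $j<k$ and $\sigma(K\cap\{w:-y\,w\cdot x\ge0\})\le m^{-(j+1)}$. Otherwise abstain. Store the sample after each mistake or abstention.

As in A.1, $\sigma(K)\le m^{-j}$, and each $j<k$ contributes fewer than $m$ abstentions. When $j=k$, no further mistake occurs, and Lemma 1 applies to the vectors $-y_tx_t$ from the abstention rounds. The total is at most $(k+1)m$. $\square$

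## Appendix B. Related Work

### B.1 Cost-Sensitive Classification

COG [2] and ACOG [1] minimize convex surrogates of the weighted cost and, unlike Algorithm 1, apply to noisy data. Helmbold, Littlestone and Long [3] studied the two mistake types separately for general classes. Balcan et al. [6] recently characterized the budgeted trade-off by a soundness–completeness Littlestone dimension. Up to swapping labels and an additive $k$, Theorems 1 and 2 evaluate the corresponding quantity for large-margin halfspaces.

### B.2 Online Learning

Sayedi, Zadimoghaddam and Blum [4] gave the counting bound in its abstention form, and also treated large-margin separators by volume. Step 2 of Algorithm 1 follows their approach. The improved exponent comes from Lemma 1 and the resulting choice of $m$. Zhang and Chaudhuri [5] characterized the abstention trade-off for abstract classes.

For $d=2$, the problem is essentially the classical egg-dropping puzzle. We know of no earlier determination of the exponent for general $d$ and $k$. Hanneke, Livni and Moran [13] studied how simple an online learner's rules can be when both mistakes cost the same. Theorem 4 concerns the asymmetric version of that question.

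### B.3 Convex Geometry

Square-root savings from curvature are classical in polytope approximation [11], and they already suggest the exponent $d/2$ at $k=0$. We borrow from Arya, da Fonseca and Mount [8] the idea of pairing primal and dual regions through their volume product. They use it to bound the facets needed to approximate one fixed body, whereas Lemma 1 bounds every adversarial sequence of cuts. The paraboloid in Lemma 2 is the standard lifting map [12].
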